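# Selfish Coding in K-User Gaussian Multiple Access Channels: Inefficient Nash Equilibria and the Worst-Case Loss under Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the sum-rate lost to selfishness in the $K$-user Gaussian multiple access channel with a minimum energy rate at a harvester. Transmitters choose arbitrary block codes and may observe private, arbitrarily correlated random signals. The receiver knows the codes and the signals, and decodes optimally. The loss of an equilibrium is measured from the sum-capacity for the powers that it devotes to information. These are the full powers whenever independent signals more than meet the energy requirement.

Three results are proved for reliable, energy-feasible $\eta$-Nash equilibria, as $\eta$ and the error probability vanish.

(a) The total loss never exceeds $\frac12\log_2(1+\frac12+\dots+\frac1K)$ bits per channel use.

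(b) With private correlated signals and equal signal-to-noise ratios of at least $2^{K+1}$, this bound is attained up to $o(1)$ as $K\to\infty$. The worst-case loss under correlation is thus $\frac12\log_2\ln K+o(1)$ bits.

(c) Even without shared randomness, equilibria with strictly positive loss exist for every $K\ge2$, all positive signal-to-noise ratios, and every energy requirement below the largest feasible one.

## I. Introduction

A radio signal can deliver a message to one device and power to another. When several transmitters serve one receiver and one energy harvester (EH), the possible trade-offs form the information-energy capacity region [1], [2]. Reaching a chosen point of this region requires every transmitter to use a prescribed code. An autonomous transmitter will do so only if no other code serves it better.

Belhadj Amor, Perlaza and Poor [1] modeled this situation as a game on the Gaussian multiple access channel (G-MAC). They concluded that decentralization is free provided that the players select a good equilibrium. They also pointed out that the stable region depends on what each player knows and on the solution concept, naming correlated equilibrium among the alternatives.

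A decentralized network has no authority to select the equilibrium. This paper therefore asks how bad the *worst* equilibrium can be when all codes are allowed, the transmitters' knowledge is arbitrary, and the receiver wastes nothing.

### A. Previous Works

Restricted versions of the game suggest that the answer is zero.

- Gajic and Rimoldi [3] and Zhu, Tembine and Başar [4] let the users choose rates. In [4], the pure equilibria are exactly the sum-capacity face, so the price of anarchy is one.
- Lai and El Gamal [5] let the users choose power policies for Gaussian signals under fading. The unique equilibrium is sum-rate optimal.
- Belmega, Lasaulce and Debbah [6] added a public signal announcing the decoding order. On the scalar G-MAC, the outcome again achieves the sum-capacity.

In [1], the receiver is fixed to single-user decoding, successive cancellation or time-sharing between them; see also [7]. The analysis reduces to Gaussian inputs [1, Lemma 3]. Single-user decoding does lose sum-rate, but that loss is caused by the decoder.

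Berry and Tse [8] formulated Nash equilibria over all codes with optimal decoding, for the two-user interference channel. Their treatment of unequal blocklengths, and their idea of deviating by coding across many blocks, are used here.

Correlated equilibrium is due to Aumann [9] and was applied to random access in [10]. In games with a smooth concave potential, correlated equilibria maximize the potential [11].

Summing the inequalities for one fixed deviation per player is a standard way to bound a price of anarchy [12], [13]. The non-Gaussian construction below uses layered codes, as in rate splitting [14], and a perturbation of a Gaussian law, in the spirit of [15].

### B. Contributions

With optimal decoding, the efficiency of the restricted games does not extend to arbitrary codes. Inefficient equilibria in deterministic codes exist already for two users, at all positive signal-to-noise ratios (SNRs). With private correlated signals and large SNRs, the loss is unbounded in $K$.

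The loss is nevertheless small. A single bound on the *total* loss holds for all codes, channel gains and correlation structures, and it is sharp up to an additive $o(1)$ as $K\to\infty$.

### C. Structure of the Paper

Section II sets up the channel and the game, and Section III states the results. Sections IV, V and VI contain the proofs. Section VII lists what remains open.

## II. K-User Gaussian MAC with Minimum Energy Rate b

Rates are in nats per channel use unless stated otherwise, and $H_K=\sum_{k=1}^K1/k$.

### A. Channel Model

At time $t$, the receiver and the EH observe, respectively,
$$Y_t=\sum_{i=1}^KX_{i,t}+Z_t,\qquad V_t=\sum_{i=1}^Kg_iX_{i,t}+Q_t .$$
The pairs $(Z_t,Q_t)$ are i.i.d. with standard Gaussian marginals. Transmitter $i$ has power budget $P_i>0$ and gain $g_i>0$. This is the channel of [1] with $\mathrm{SNR}_{1i}=P_i$ and $\mathrm{SNR}_{2i}=g_i^2P_i$.

A *device* is an i.i.d. sequence $(\Omega_{1,t},\dots,\Omega_{K,t})_{t\ge1}$ on a finite alphabet, independent of the messages and the noise. Its $K$ components may have any joint law. Transmitter $i$ observes the $i$-th component $\Omega_i$, and the receiver observes the whole output $\Omega$. A device is *public* if its components are equal, which is the common randomness of [1].

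### B. Information Transmission

A *code* for transmitter $i$ consists of a blocklength $n_i$, a finite message set $\mathcal M_i$, and an encoder. The encoder maps a message and the $n_i$ current symbols of $\Omega_i$ into $\mathbb R^{n_i}$, with expected power at most $P_i$. The code is used on consecutive blocks with fresh uniform messages. Its rate is $R_i=n_i^{-1}\ln|\mathcal M_i|$, and $R_\Sigma=\sum_iR_i$.

A *profile* consists of one code per transmitter. A *period* $n$ is any common multiple of the blocklengths. The symbols $X_i,Y,Z,V,\Omega$ without time index refer to one period, and $W_i=Y-X_i$.

The receiver knows the profile and estimates each message from $(Y,\Omega)$ by the maximum a posteriori (MAP) rule. Let $e_i$ be the error probability averaged over the messages of transmitter $i$ in a period. Successive periods are i.i.d., so the choice of period is immaterial.

### C. Energy Transmission

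The energy rate is $B=\frac1n\mathbb E\|V\|^2$. The empirical energy rate converges to $B$ almost surely. Hence $B\ge b$ is equivalent to the vanishing-outage requirement of [1] over a long horizon.

Put $m_i=\mathbb E[X_i\mid\Omega]$, which is a function of $\Omega_i$. For any $\mathbb R^n$-valued function $m$ of $\Omega_i$, put
$$\Gamma_i(m)=\frac1n\,\mathbb E\Big\langle m,\sum_{j\ne i}g_jm_j\Big\rangle .$$
The inputs are independent given $\Omega$, so
$$B=1+\frac1n\sum_ig_i^2\,\mathbb E\|X_i\|^2+\sum_ig_i\Gamma_i(m_i).\tag{1}$$
The receiver knows $m_i$, so only $X_i-m_i$ carries information. The *power split* $\beta\in[0,1]^K$ of the profile is defined by $\beta_iP_i=\frac1n\mathbb E\|X_i-m_i\|^2$.

### D. Centralized Transmission

For a split $\beta$, a central controller can achieve the rates satisfying
$$\sum_{i\in\mathcal T}R_i\le\frac12\ln\Big(1+\sum_{i\in\mathcal T}\beta_iP_i\Big)\quad\text{for all }\mathcal T\subseteq\{1,\dots,K\},\tag{2}$$
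together with the energy rate
$$B^*(\beta)=b_{\rm ind}+\sum_{i}\sum_{j\ne i}g_ig_j\sqrt{(1-\beta_i)(1-\beta_j)P_iP_j},$$
where $b_{\rm ind}=1+\sum_ig_i^2P_i$ [1, Theorem 1]. The largest feasible energy rate is $b_{\rm coop}=B^*(0,\dots,0)$.

A split is *admissible* for $b$ in either of two cases:

- $b\le b_{\rm ind}$ and $\beta=(1,\dots,1)$;
- $b>b_{\rm ind}$, $\beta\in(0,1]^K$ and $B^*(\beta)=b$.

By continuity, every $b<b_{\rm coop}$ has an admissible split.

### E. Game Formulation and η-Nash Equilibria

Fix a device and $\epsilon\in(0,\frac12]$. A profile is *successful* if $\max_je_j<\epsilon$ and $B\ge b$. As in [1], the utility of transmitter $i$ is $R_i$ in a successful profile and $-1$ otherwise.

**Definition 1 ($\eta$-NE).** A profile is an $\eta$-Nash equilibrium if no transmitter can raise its utility by more than $\eta$ by changing its code.

With a private device, this is a correlated equilibrium in which the signals are redrawn over time and a code may span many draws.

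**Definition 2 (Equilibrium Point and Loss).** Consider a sequence of devices and successful $\eta$-NE along which $\epsilon,\eta\to0$. If the rates and splits converge to $(R,\beta)$, then $(R,\beta)$ is an *equilibrium point*. Its *loss* is
$$\Delta(R,\beta)=\frac12\ln\Big(1+\sum_i\beta_iP_i\Big)-R_\Sigma .$$

Thus $\Delta$ is the sum-rate that a controller could recover while keeping the same split. For $b\ge b_{\rm ind}$, it does not count the cost of a poorly chosen split.

## III. Main Results

### A. A Universal Bound on the Loss

**Theorem 1.** For all $K$, $P_i$, $g_i$ and $b\in[0,b_{\rm coop}]$, every equilibrium point satisfies (2) and
$$\Delta(R,\beta)\le\tfrac12\ln H_K .$$
If $b<b_{\rm ind}$, then $\beta=(1,\dots,1)$, so that $R_\Sigma\ge\frac12\ln(1+\sum_iP_i)-\frac12\ln H_K$.

*Proof:* See Section IV.

### B. Sharpness with Private Correlated Signals

**Theorem 2.** There are absolute constants $c$ and $K_0$ with the following property. Let $K\ge K_0$, and let $\beta$ be admissible for $b$ with $\beta_1P_1=\dots=\beta_KP_K\ge2^{K+1}$. Then some private device supports an equilibrium point $(R,\beta)$ with
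$$\Delta(R,\beta)\ge\frac12\ln H_K-c\,\frac{\ln\ln K}{\ln K}.$$

*Proof:* See Section V.

Together, Theorems 1 and 2 show that the supremum of the loss over channels, devices and equilibrium points is $\frac12\ln\ln K+o(1)$. This holds in particular for $b=0$, the ordinary G-MAC.

### C. Inefficiency without Shared Randomness

**Theorem 3.** Let $K\ge2$, let all $P_i,g_i$ be positive, and let $\beta$ be admissible for $b<b_{\rm coop}$. Then there is an equilibrium point $(R,\beta)$ with $\Delta(R,\beta)>0$. It is attained by deterministic codes, which remain equilibria whatever device is available, including none.

*Proof:* See Section VI.

### D. Observations

*1) The equilibrium region.* Let $b<b_{\rm ind}$. Every point of the sum-capacity face is an equilibrium point (Remark 1 below). Conversely, every point of (2) is dominated by a point of that face. By Theorem 1, all equilibrium rate tuples therefore lie within $\ell_1$-distance $\frac12\log_2H_K$ bits of the face. This is less than one bit for $K\le30$, and less than two bits for $K\le10^6$.

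*2) The source of the loss.* By Lemma 1 below, each transmitter in effect maximizes the entropy of the channel output. If a layer of the other signals is just barely decodable, this entropy has a corner as a function of the transmitter's input. A change that looks profitable when the layer is treated as noise may be unprofitable once the layer is decoded. Both constructions hold transmitters at such corners.

## IV. Proof of Theorem 1

For a random vector $A\in\mathbb R^n$, write
$$\bar h(A)=\tfrac1n h(A\mid\Omega)-\tfrac12\ln(2\pi e).$$
Let $G$ be a standard Gaussian vector independent of everything else. The entropy power inequality [16], applied to each value of $\Omega$, and the convexity of $x\mapsto\ln(e^x+s)$ give
$$e^{2\bar h(Y+\sqrt s\,G)}\ge e^{2\bar h(Y)}+s,\qquad s\ge0.\tag{3}$$

### A. Necessary Conditions on η-NE Profiles

**Lemma 1 (Rates and Entropies).** There is $\delta(\epsilon)$, depending only on $\epsilon$ and the $P_i$ and vanishing as $\epsilon\to0$, such that every successful profile and every $\mathcal T$ satisfy
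$$\sum_{i\in\mathcal T}R_i-\delta(\epsilon)\le\bar h\Big(Z+\sum_{i\in\mathcal T}X_i\Big)\le\sum_{i\in\mathcal T}R_i .$$

*Proof:* Let $M_{\mathcal T}$ collect the messages of $\mathcal T$ in one period, and let $Y_{\mathcal T}=Z+\sum_{i\in\mathcal T}X_i$. The middle term equals $\frac1nI(M_{\mathcal T};Y_{\mathcal T}\mid\Omega)$, which gives the upper bound.

Given $\Omega$, the output $Y$ is a degraded version of $Y_{\mathcal T}$. Apply Fano's inequality to each message and use the concavity of the binary entropy $h_2$. This gives
$$H(M_{\mathcal T}\mid Y_{\mathcal T},\Omega)\le H(M_{\mathcal T}\mid Y,\Omega)\le n\sum_{i\in\mathcal T}\big(h_2(\epsilon)+\epsilon R_i\big).$$
The case $\mathcal T=\{i\}$ yields $(1-\epsilon)R_i\le\frac12\ln(1+P_i)+h_2(\epsilon)$. The rates are therefore uniformly bounded, and the lower bound follows. ∎

Lemma 1 and the Gaussian maximum-entropy bound prove (2).

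**Lemma 2 (Deviations).** Consider a successful $\eta$-NE and a transmitter $i$. Let $m$ be a function of $\Omega_i$. Let $A\in\mathbb R^n$ be conditionally independent of $(W_i,\Omega)$ given $\Omega_i$. Suppose that
$$\mathbb E\|m\|^2+\mathbb E\|A\|^2\le nP_i,\qquad B+2g_i\big(\Gamma_i(m)-\Gamma_i(m_i)\big)\ge b .$$
Then $\bar h(W_i+A)\le R_\Sigma+\eta$.

*Proof:* From period to period, transmitter $i$ faces a memoryless channel with input $a$ and output $(a+W_i,\Omega)$. Apply the channel coding theorem with a cost constraint separately to each of the finitely many values of $\Omega_i$. This gives codes over $L$ periods with expected energy at most $L\,\mathbb E\|A\|^2$ and with vanishing error probability as $L\to\infty$. Their rates approach
$$\tfrac1nI(A;A+W_i\mid\Omega)=\bar h(W_i+A)-\bar h(W_i).$$
It suffices to treat the case where this number is positive. The number of messages may be taken even.

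Modify the code in three steps.

1. Subtract its conditional mean given the device.
2. Add $m$ in every period.
3. Append one period carrying $m\pm v$, with the sign given by the parity of the message. Choose the fixed vector $v$ so that the power is exactly $P_i$.

The receiver can undo the first two steps and ignore the extra period. The new code has conditional mean $m$ in every period. By (1) and the hypothesis, the new energy rate is at least $b$.

The other messages remain decodable. The receiver can decode transmitter $i$, subtract its signal, add a simulated signal from its old code, and run the old decoders. For large $L$, this keeps every $e_j$ below $\epsilon$, and the MAP rule does no worse.

The deviation is therefore successful, so $\bar h(W_i+A)-\bar h(W_i)\le R_i+\eta$. Finally, Lemma 1 gives $\bar h(W_i)\le R_\Sigma-R_i$. ∎

### B. The Harmonic Bound

Consider a sequence as in Definition 2 and write $p_i=\beta_iP_i$. Pass to a subsequence and relabel so that $p_1\ge\dots\ge p_K$. Put $\varphi(s)=\bar h(Y+\sqrt s\,G)$, so that $\varphi(0)=R_\Sigma+o(1)$ by Lemma 1.

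Lemma 2 with $m=m_i$ and $A=\sqrt{p_i}\,G$ gives $\bar h(W_i+\sqrt{p_i}\,G)\le\varphi(0)+o(1)$. Equivalently,
$$\varphi(p_i)-\varphi(0)\le\tfrac1nI(X_i;Y+\sqrt{p_i}\,G\mid\Omega)+o(1).$$
Fix $k$. For $i\le k$, data processing allows $p_i$ to be replaced by $p_k$ on the right. Since the inputs are independent given $\Omega$, summing gives
$$\begin{aligned}\sum_{i\le k}\big(\varphi(p_i)-\varphi(0)\big)&\le\tfrac1nI(X_1,\dots,X_K;Y+\sqrt{p_k}\,G\mid\Omega)+o(1)\\&=\varphi(p_k)-\tfrac12\ln(1+p_k)+o(1).\end{aligned}$$
The term $\varphi(p_k)$ cancels. Bound the terms with $i<k$ by (3) and pass to the limit. With $N=e^{2R_\Sigma}$, the result is
$$(1+p_k)\prod_{i<k}\Big(1+\frac{p_i}N\Big)\le N,\qquad k=1,\dots,K.\tag{4}$$

**Lemma 3.** If $p_1\ge\dots\ge p_K\ge0$ and $N>0$ satisfy (4), then $1+\sum_ip_i\le NH_K$.

*Proof:* Put $x_1=(1+p_1)/N$ and $x_i=p_i/N$ for $i\ge2$. Let $T_k=\prod_{i\le k}(1+x_i)$, with $T_0=1$.

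The case $k=1$ of (4) gives $x_1\le1$, and hence $p_k\le N$ for all $k$. Moreover,
$$1+x_1\le\Big(1+\frac1N\Big)\Big(1+\frac{p_1}N\Big),\qquad p_k\Big(1+\frac1N\Big)\le1+p_k .$$
Thus (4) gives $T_k-T_{k-1}=x_kT_{k-1}\le1$ for every $k$. It follows that $T_k\le k+1=\prod_{i\le k}(1+1/i)$.

The numbers $d_i=\ln(1+x_i)-\ln(1+1/i)$ therefore have nonpositive partial sums. Convexity of the exponential gives $x_i-1/i\le(1+x_i)d_i$. The weights $1+x_i$ are positive and nonincreasing, so summation by parts yields $\sum_ix_i\le H_K$. ∎

Lemma 3 is the bound $\Delta\le\frac12\ln H_K$.

### C. The Split for $b<b_{\rm ind}$

Let $A=X_i-m_i+\sqrt s\,G$. By (3),
$$\bar h(W_i+A)\ge\bar h(Y)+\frac12\ln\Big(1+\frac s{1+\sum_jP_j}\Big).$$
By Lemmas 1 and 2, $s$ must tend to zero whenever this $A$, paired with some $m$, meets the hypotheses of Lemma 2 along the sequence.

First take $m=m_i$ and $s=P_i-\frac1n\mathbb E\|X_i\|^2$. This shows that the unused power vanishes. Writing $\gamma_j=\Gamma_j(m_j)$, equation (1) becomes
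$$B=b_{\rm ind}+\sum_jg_j\gamma_j+o(1).$$
Pass to a subsequence on which all the $\gamma_j$ converge.

Next take $m=(1-\theta)m_i$ and $s=\frac\theta n\mathbb E\|m_i\|^2$, with $\theta\in(0,1]$. The power condition holds, and the energy condition reads $B-2\theta g_i\gamma_i\ge b$. There are two cases.

- If $\lim B>b$, a small fixed $\theta$ works for every $i$. Then $\frac1n\mathbb E\|m_i\|^2\to0$, so $\beta_i=1$.
- If $\lim B=b<b_{\rm ind}$, then $\lim\gamma_i<0$ for some $i$, and $\theta=1$ works for that $i$. Then $\frac1n\mathbb E\|m_i\|^2\to0$. This forces $\gamma_i\to0$, a contradiction.

Theorem 1 is proved. ∎

## V. Proof of Theorem 2

### A. A Sufficient Condition

The following lemma handles the energy constraint in both constructions.

**Lemma 4.** Let $\beta$ be admissible for $b$, and put $p_j=\beta_jP_j$. Consider a sequence of devices and profiles in which $m_j=0$, the errors vanish, the rates tend to $R$, and the power of each transmitter $j$ is at most $p_j$ and tends to $p_j$.

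Suppose there are constants $\lambda_i\ge0$ such that, when transmitter $i$ switches to any code of any finite power $p'$, the new output $Y'$ satisfies
$$\bar h(Y')\le R_\Sigma+\lambda_i(p'-p_i)+o(1),\tag{5}$$
uniformly over such codes. Then $(R,\beta)$ is an equilibrium point, with the same devices.

*Proof:* Add to every symbol of transmitter $j$ the constant $a_j\ge0$ that raises its power to $P_j$. Then $a_j$ tends to $\sqrt{P_j-p_j}$ from above. Hence $B\ge B^*(\beta)\ge b$ and $B\to B^*(\beta)$. Errors and entropies are unchanged. Choose $\epsilon\to0$ slowly enough that these profiles are successful.

Let $X_i'$ be a successful deviation, and let $a'$ be the time average of its expectation. By (1),
$$b\le B+2g_i(a'-a_i)\sum_{j\ne i}g_ja_j .$$
If $b>b_{\rm ind}$, at least two of the $\beta_j$ are below one. The last sum is then bounded away from zero, and $B\to b$. Hence $a'\ge a_i-o(1)$, and $X_i'-a'$ has power at most $p_i+o(1)$. If $b\le b_{\rm ind}$, this power bound is trivial.

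Lemma 1, applied to the new profile, and (5) now bound the new sum-rate by $R_\Sigma+o(1)$. The other rates have not changed, so transmitter $i$ gains only $o(1)$. ∎

*Remark 1.* Centered Gaussian codes approaching any point of the maximal sum-rate face of (2) satisfy (5), because $\bar h(Y')\le\frac12\ln(1+p'+\sum_{j\ne i}p_j)$. Every such point is therefore an equilibrium point when $\beta$ is admissible.

### B. The Device

Fix an integer $k$ with $3\le k\le K-1$ and a number $w\ge2^K$. Set $\nu_1=w$ and
$$\nu_j=\frac{(K-1)w}{\big(j/(j-1)\big)^{K-1}-1},\qquad 2\le j\le k-1 .$$
Since $w\ge2^K$, and by Bernoulli's inequality, $1<\nu_j\le(j-1)w$ for $j\ge2$.

Time is divided into slots. In each slot, the device tells each transmitter its own *role* and nothing else. (Formally, the device draws roles at every channel use, and the codes read the first draw of each slot.)

| Role | Power | Rate |
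|---|---|---|
| silent | $0$ | $0$ |
| rank $j$, for $2\le j\le k$ | $w$ | $\frac12\ln\frac j{j-1}$ |
| base $j$, for $1\le j\le k-1$ | $\nu_j-1$ | $\frac12\ln\nu_j$ |

A slot has type $\tau\in\{1,\dots,k-1\}$ with probability $\pi_\tau$. Given the type, its roles are distributed uniformly at random among the transmitters.

- A *light* slot ($\tau=1$) has one base-1 transmitter and one transmitter of each rank $2,\dots,k$. The others are silent. The output power is $S_1=kw$.
- A *heavy* slot ($\tau\ge2$) has one base-$\tau$ transmitter and $K-1$ transmitters of rank $\tau$. The output power is $S_\tau=(K-1)w+\nu_\tau$, which lies in $[kw,2Kw]$.

The probabilities are fixed by
$$\pi_j=\pi_1\,\frac{k/j-1}{K-1},\qquad 2\le j\le k-1 .$$
With this choice,
$$\Pr[\text{the slot is light}\mid\text{transmitter }i\text{ has rank }j]=j/k .\tag{6}$$

In a slot of type $\tau$, the rates sum to $\frac12\ln S_\tau$ and lie in the capacity region for the assigned powers. In a light slot, they form a successive-cancellation vertex. In a heavy slot, the definition of $\nu_\tau$ places the ranked transmitters at the symmetric sum-capacity point for noise power $\nu_\tau$, and the base transmitter can be decoded after them.

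Put $\bar S=\sum_\tau\pi_\tau S_\tau$. Each transmitter has average power $p=(\bar S-1)/K$, and the average sum-rate is
$$R_\Sigma=\tfrac12\sum_\tau\pi_\tau\ln S_\tau .$$
The number $\bar S$ is proportional to $w$, and $p\le2w$. Every $p\ge2^{K+1}$ is therefore obtained from some $w\ge2^K$. Choose $w$ so that $p=\beta_iP_i$.

### C. The Codes

Fix a small $\delta>0$. For every transmitter and every active role, draw an independent Gaussian codebook whose length is one slot. Use $1-\delta$ times the listed power and $1-2\delta$ times the listed rate, and subtract the average codeword.

There are finitely many assignments of roles. For each, the rates lie in the interior of the capacity region for the reduced powers. The random coding theorem for the G-MAC [17, Ch. 4] thus provides, for long slots, one choice of codebooks that has small error under every assignment. Their powers can be taken between $1-2\delta$ and $1$ times the listed ones.

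A block consists of $L$ slots. For each active role, of probability $q$ say, the message contains $\lfloor(1-\delta)qL\rfloor$ independent submessages. They are sent in the first slots having that role, and zero is sent in any surplus slots. A shortage of slots is counted as an error. Surplus silence does no harm, since the receiver can simulate the missing codewords.

Choose $L$ large, then the slot length large, and let $\delta\to0$. This gives profiles with $m_j=0$ and vanishing errors, whose rates tend to $R_\Sigma/K$ and whose powers tend to $p$ from below.

### D. Absence of Profitable Deviations

Let transmitter $i$ use any code. Fix a slot and condition on the whole device output. Let $\tau$ be the type of the slot. Let $x$ be the conditional power of transmitter $i$ in the slot minus the listed power of its role. Then $x$ depends only on $\Omega_i$.

Let $\xi$ be the conditional output entropy of the slot, normalized as in $\bar h$. The maximum-entropy bound gives
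$$\xi\le\tfrac12\ln(S_\tau+x)\le\tfrac12\ln S_\tau+\frac x{2S_\tau}.\tag{7}$$

A second bound is available in two cases.

- If $i$ has rank $j$ in a light slot, put $\ell=jw$ and call the higher ranks *upper*.
- If $i$ is the base transmitter, put $\ell=\nu_\tau$ and call all ranked transmitters upper.

In both cases, the upper codewords have total entropy at most $\frac12\ln(S_\tau/\ell)$ per channel use. The output with these codewords removed has power at most $\ell+x$. Hence
$$\xi\le\tfrac12\ln\frac{S_\tau}\ell+\tfrac12\ln(\ell+x)\le\tfrac12\ln S_\tau+\frac x{2\ell}.\tag{8}$$
Convex combinations of (7) and (8) give $\xi\le\frac12\ln S_\tau+\frac12\sigma x$ for every $\sigma\in[1/S_\tau,1/\ell]$. In the remaining cases, this holds with $\sigma=1/S_\tau$.

The slope $\sigma$ can be chosen, as a function of the role and the type, so that its mean given the role is always $1/(kw)$:

- A silent transmitter is in a light slot, where $1/S_1=1/(kw)$.
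- For a base transmitter, $\nu_\tau\le kw\le S_\tau$, so $\sigma=1/(kw)$ is allowed.
- For rank $j$, a heavy slot has $0<\sigma\le1/(kw)$, and a light slot allows any $\sigma\in[1/(kw),1/(jw)]$. The lower endpoint makes the mean at most $1/(kw)$. By (6), the upper endpoint makes it at least $1/(kw)$. Some intermediate choice gives equality.

Given $\Omega_i$, the law of $\tau$ depends only on the role of $i$ in this slot. Therefore $\mathbb E[\sigma x]=\mathbb E[x]/(kw)$. Subadditivity of entropy over the slots now gives
$$\bar h(Y')\le R_\Sigma+\frac{p'-p}{2kw}.$$
This is (5), so Lemma 4 yields an equilibrium point.

### E. The Loss

Heavy slots are rare, since
$$1-\pi_1\le\alpha:=\frac{k\ln k}{K-1}.$$
Nevertheless, they dominate the average power:
$$\bar S\ge\pi_1w\Big(k+\sum_{j=2}^{k-1}\Big(\frac kj-1\Big)\Big)\ge(1-\alpha)\,kw\,(H_k-1).$$
Also, $R_\Sigma\le\frac12\ln(kw)+\frac\alpha2\ln(2K/k)$. For $\alpha<1$, it follows that
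$$\Delta=\tfrac12\ln\bar S-R_\Sigma\ge\tfrac12\ln\big((1-\alpha)(H_k-1)\big)-\tfrac\alpha2\ln\frac{2K}k .$$
Take $k=\lfloor K/\ln^2K\rfloor$. Then $\alpha=O(1/\ln K)$, while $\ln(2K/k)$ and $H_K-H_k$ are both $O(\ln\ln K)$. Theorem 2 follows. ∎

## VI. Proof of Theorem 3

Transmitter $K$ will use a superposition code whose cloud center is just decodable. Each other transmitter then does best by maximizing the output entropy *given* the cloud center. The cloud center is designed so that Gaussian inputs fail to do this.

Put $p_i=\beta_iP_i>0$. In this section, $X_i$, $Y$, $W_i$ and $Z$ denote scalar random variables.

### A. An Auxiliary Game

**Lemma 5 (Continuity).** Suppose that $(U_l,A_l)\to(U,A)$ in law on $\{0,1\}\times\mathbb R$ and that $\sup_l\mathbb EA_l^2<\infty$. Let $Z$ be an independent standard Gaussian variable. Then $h(A_l+Z\mid U_l)\to h(A+Z\mid U)$.

*Proof:* The joint densities $q_l(u,y)$ of $(U_l,A_l+Z)$ converge pointwise and are bounded by one. They satisfy
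$$0\le-q_l\ln q_l\le|y|\,q_l+e^{-|y|}.$$
The tails of the entropy integrals are therefore uniformly small, and bounded convergence applies on compact sets. Finally, $H(U_l)\to H(U)$. ∎

Let player $i$ choose a law $\mu_i$ on $\mathbb R$ with second moment at most $p_i$. Take independent $X_i\sim\mu_i$ and set $Y=\sum_iX_i+Z$. Generate $U\in\{0,1\}$ from $X_K$ alone, with
$$\Pr[U=1\mid X_K=x]=e^{-x^2}.$$
The payoffs are
$$F_i=h(Y\mid U)\quad\text{for }i<K,\qquad F_K=h(Y).$$

A game with compact convex strategy sets in locally convex Hausdorff spaces has a Nash equilibrium if each payoff is jointly continuous and concave in the player's own strategy [18]. Here the strategy sets are convex and weakly compact. The payoffs are concave in each law, and they are continuous by Lemma 5. Fix an equilibrium $\mu=(\mu_1,\dots,\mu_K)$.

Each $\mu_i$ has mean zero and variance $p_i$. Otherwise, centering $X_i$ and adding independent Gaussian noise would strictly increase $F_i$, by the entropy power inequality.

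The best payoff of player $i$ is a finite, concave, nondecreasing and unbounded function of its power budget. It therefore has a supergradient $\lambda_i>0$ at $p_i$. Thus, for every law $\mu_i'$ with finite second moment,
$$F_i(\mu_i',\mu_{-i})-\lambda_i\!\int\! x^2d\mu_i'\le F_i(\mu)-\lambda_ip_i=:\Lambda_i .\tag{9}$$

### B. The Auxiliary Equilibrium Is Not Gaussian

**Lemma 6.** Under $\mu$, $\;h(Y)-h(Z)<\frac12\ln(1+\sum_ip_i)$.

*Proof:* Suppose not. Then $Y$ is Gaussian. Cramér's theorem [19] states that independent summands of a Gaussian variable are Gaussian, so $\mu_i=\mathcal N(0,p_i)$ for all $i$.

Given $Y=y$, the variable $X_K$ has law $\mathcal N(\kappa y,v)$ for some $\kappa,v>0$. Hence
$$\Pr[U=1\mid Y=y]=c_0e^{-ay^2},\qquad c_0=(1+2v)^{-1/2}<1,\quad a=\frac{\kappa^2}{1+2v}.$$
Let $q$ be the joint density of $(U,Y)$, and set $\psi(x)=-\mathbb E\ln q(U,x+W_1)$. Then $\psi$ is a quadratic polynomial plus the function
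$$x\mapsto-\mathbb E\Big[\mathbf 1\{U=0\}\ln\big(1-c_0e^{-a(x+W_1)^2}\big)\Big].$$
This function is continuous, positive, and tends to zero at infinity. Thus $\psi$ is not in the span of $1$ and $x^2$ in $L^1(\mu_1)$. By duality, there is a bounded $f$ with
$$\int f\,d\mu_1=\int x^2f\,d\mu_1=0,\qquad\int\psi f\,d\mu_1>0 .$$

For small $s>0$, the law $(1+sf)\mu_1$ is feasible for player 1. It leaves the law of $U$ unchanged. It replaces $q$ by $q(1+s\bar f)$, where $\bar f=\mathbb E[f(X_1)\mid U,Y]$ is bounded and has mean zero. The payoff $F_1$ therefore changes by
$$s\int\psi f\,d\mu_1+O(s^2),$$
which is positive for small $s$. This contradicts the equilibrium property. ∎

### C. The Codes

Put
$$\rho_0=I(U;Y),\qquad\rho_i=I(X_i;Y\mid U,X_1,\dots,X_{i-1}),\quad1\le i\le K.$$
Each $X_i$ is nondegenerate given $U=1$, so $\rho_i>0$ for $i\ge1$. The target rates are $R_i=\rho_i$ for $i<K$ and $R_K=\rho_0+\rho_K$. Their sum is
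$$R_\Sigma=h(Y)-h(Z)=\rho_0+h(Y\mid U)-h(Z).\tag{10}$$

Fix a small $\delta>0$ and draw codebooks of length $n$ as follows.

- Transmitter $i<K$ uses i.i.d. $\mu_i$ codewords at rate $\rho_i-2\delta$.
- Transmitter $K$ uses cloud centers drawn i.i.d. from the law of $U$, at rate $\rho_0+\delta$. Around each center it uses codewords drawn symbolwise from the law of $X_K$ given $U$, at rate $\rho_K-2\delta$.

The inputs are independent given $U$, and $U$ is independent of $X_1,\dots,X_{K-1}$. The chain rule therefore gives, for every nonempty $\mathcal T$,
$$\sum_{i\in\mathcal T}\rho_i\le I(X_{\mathcal T};Y\mid U,X_{\mathcal T^c}),$$
and, if $K\in\mathcal T$,
$$\rho_0+\sum_{i\in\mathcal T}\rho_i\le I(U,X_{\mathcal T};Y\mid X_{\mathcal T^c}).$$
The actual rates satisfy these inequalities strictly. They are the joint decoding conditions for errors in $\mathcal T$ with the correct cloud and with a wrong cloud, respectively [17, Chs. 4–5]. The expected error probability thus vanishes as $n\to\infty$.

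For fixed codebooks and uniform messages, let $U_t$ be the $t$-th symbol of the transmitted cloud center, and let $W_{i,t}=Z_t+\sum_{j\ne i}X_{j,t}$. Define
$$\Lambda_{i,t}=\sup_{X'}\big\{h(X'+W_{i,t}\mid U_t)-\lambda_i\,\mathbb EX'^2\big\},$$
where $X'$ has finite second moment and is independent of $(U_t,W_{i,t})$. For $i=K$, omit the conditioning on $U_t$. As a function of the random codebooks, $\Lambda_{i,t}$ has the same law for every $t$.

**Lemma 7.** $\mathbb E(\Lambda_{i,t}-\Lambda_i)^+\to0$ as $n\to\infty$.

*Proof:* The numbers of codewords and of clouds tend to infinity. By the law of large numbers, the empirical laws of the $t$-th symbols converge weakly, in probability, to their generating laws. This includes the joint law of $(U_t,X_{K,t})$. The empirical second moments converge in $L^1$.

The expression in braces is at least $h(Z)$ when $X'=0$. It is always at most
$$\tfrac12\ln\big(2\pi e(\mathbb EX'^2+\operatorname{Var}W_{i,t})\big)-\lambda_i\,\mathbb EX'^2.\tag{11}$$
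Consider any sequence of codebooks along which the empirical laws converge to the generating laws with bounded second moments. Since $\lambda_i>0$, near-maximizers $X'$ have bounded second moments by (11). They therefore have weak limit points. Lemma 5, lower semicontinuity of the second moment, and (9) give $\limsup\Lambda_{i,t}\le\Lambda_i$.

This proves convergence in probability. By (11), $\Lambda_{i,t}$ is at most a constant plus $\frac12\operatorname{Var}W_{i,t}$, which is uniformly integrable. Convergence in mean follows. ∎

By Markov's inequality, there are deterministic codebooks with vanishing error probability such that, for every $i$,
$$\frac1n\sum_t\operatorname{Var}X_{i,t}\to p_i,\qquad\frac1n\sum_t\Lambda_{i,t}\le\Lambda_i+o(1).\tag{12}$$
Subtract from each codebook its average codeword. This changes neither errors nor entropies. Then append $o(n)$ zeros to all codewords, so that each power is at most $p_i$. On the added coordinates $\Lambda_{i,t}$ is a finite constant, so (12) still holds.

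### D. Absence of Profitable Deviations

Let transmitter $i<K$ switch to any code of power $p'$, with any blocklength and any device. Fix the device output and one block of the other transmitters. The new symbol $X_t'$ is then independent of $(U_t,W_{i,t})$. Conditioning on the cloud index gives
$$\begin{aligned}h(Y_1',\dots,Y_n')&\le n(\rho_0+\delta)+\sum_th(X_t'+W_{i,t}\mid U_t)\\&\le n(\rho_0+\delta)+\sum_t\big(\Lambda_{i,t}+\lambda_i\,\mathbb EX_t'^2\big).\end{aligned}$$
Average over the blocks and the device. Equations (9), (10) and (12) give
$$\bar h(Y')\le R_\Sigma+\lambda_i(p'-p_i)+\delta+o(1).$$
For $i=K$, the same bound follows from subadditivity of entropy, without conditioning on the cloud index, because $F_K(\mu)=h(Y)$.

Let $\delta\to0$ slowly as $n\to\infty$. Lemma 4 shows that $(R,\beta)$ is an equilibrium point, and the codes never read the device. By Lemma 6 and (10), its loss is positive. ∎

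## VII. Conclusion

With arbitrary codes and an optimal receiver, the G-MAC has inefficient Nash equilibria at all positive SNRs. The total loss at a given power split never exceeds $\frac12\log_2H_K$ bits. Private correlated signals attain this bound up to $o(1)$ as $K\to\infty$.

Two questions remain open. First, the loss in Theorem 3 comes from a fixed-point argument and is not explicit, and these results do not decide whether the worst loss stays bounded in $K$ when all shared randomness is public. Second, Theorem 2 uses SNRs exponential in $K$, so the worst loss at smaller SNRs is undetermined.
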